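# THE EXTRAGRADIENT ALGORITHM FOR GRADIENTS THAT ARE PSEUDO-MONOTONE ON THE FEASIBLE SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaslavski proved that the extragradient method with summable errors has $O(\epsilon^{-2})$ iterates whose residual exceeds $\epsilon$. We consider, in a Hilbert space, Lipschitz gradient mappings which are pseudo-monotone on the feasible set. For them the dimension-free estimate can be improved, but only by a power of a logarithm. We construct minimization problems on simplices, of dimension depending on $\epsilon$, for which the exact method has at least $c\epsilon^{-2}(\ln(1/\epsilon))^{-4}$ such iterates for every admissible choice of steps. We also prove the upper bound $O(\epsilon^{-2}(\ln(1/\epsilon))^{-1/5})$ in the presence of summable errors.

**Keywords.** Extragradient method, Hilbert space, Lower bound, Pseudoconvex function, Variational inequality.

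## 1. Introduction

The extragradient method [9] is a basic tool for solving variational inequalities. Its behavior under computational errors was analyzed in [13, 14]. Here we ask how far the estimates of [14] can be improved when the variational inequality comes from a minimization problem.

Throughout, $X$ is a real Hilbert space, $B(x,r)$ is the closed ball with center $x$ and radius $r$, and $C\subset X$ is nonempty, closed and convex. We need two standard properties of the metric projection $P_C$.

**Lemma 1.1.** *A point $p\in C$ equals $P_C(x)$ if and only if $\langle x-p,z-p\rangle\le0$ for all $z\in C$. Moreover, for all $x,y\in X$,*
$$\|P_C(x)-P_C(y)\|^2\le\langle x-y,P_C(x)-P_C(y)\rangle .$$

A mapping $f:X\to X$ is pseudo-monotone on $C$ if, for $x,y\in C$,
$$\langle f(y),x-y\rangle\ge0\ \Longrightarrow\ \langle f(x),x-y\rangle\ge0. \tag{1.1}$$
The sets of solutions and of $\epsilon$-approximate solutions are
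$$S=\{x\in C:\ \langle f(x),y-x\rangle\ge0\text{ for all }y\in C\},$$
$$S_\epsilon=\{x\in C:\ \langle f(x),y-x\rangle\ge-\epsilon\|y-x\|-\epsilon\text{ for all }y\in C\}.$$
With steps $\tau_k>0$ and errors $\Delta_k\ge0$, the method produces points satisfying
$$\|y_k-P_C(x_k-\tau_kf(x_k))\|\le\Delta_k,\qquad \|x_{k+1}-P_C(x_k-\tau_kf(y_k))\|\le\Delta_k. \tag{1.2}$$
We call $\|x_k-y_k\|$ the residual and set
$$\mathcal N(\epsilon)=\operatorname{Card}\{k\ge0:\ \|x_k-y_k\|>\epsilon\}.$$

Suppose that $f$ is pseudo-monotone on $C$ and $L$-Lipschitz on a sufficiently large ball, $S\ne\emptyset$, the errors are summable, and the steps lie in a compact subinterval of $(0,1/L)\cap(0,1]$. Theorems 3.1 and 4.1 of [14] then bound $\mathcal N(\epsilon)$ by $O(\epsilon^{-2})$, independently of the dimension, apart from an initial segment on which the errors are large.

For monotone mappings this order is attained; see [6] for lower bounds and [3] for matching last-iterate estimates. For instance, let $C=\mathbb R^2$, $\tau_k=\tau$ and $\|x_0\|=1$, and let $\tau f$ be $2\epsilon$ times the rotation by a right angle. The exact iterates then satisfy $\mathcal N(\epsilon)\ge3/(16\epsilon^2)$ for small $\epsilon$.

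A gradient mapping has no such rotation, so one may expect a smaller exponent. For convex functions with Lipschitz gradient, the projected gradient method indeed needs only $O(\epsilon^{-1})$ steps [2]. In a fixed dimension, steepest descent curves of quasiconvex functions have length bounded by a multiple of their diameter [7, 11]. The lower bounds of order essentially $\epsilon^{-2}$ in [4, 5] concern general nonconvex minimization. They do not provide pseudoconvexity together with a solution at a bounded distance.

We show that, for gradient mappings under the assumptions above, the worst case over all dimensions satisfies
$$\frac{c}{\epsilon^{2}(\ln(1/\epsilon))^{4}}\le\sup\mathcal N(\epsilon)\le\frac{K}{\epsilon^{2}(\ln(1/\epsilon))^{1/5}} \tag{1.3}$$
for small $\epsilon$. Thus the exponent $2$ in [14] cannot be lowered even for minimization problems, although no family of such problems with uniformly bounded data attains the order $\epsilon^{-2}$ itself. To our knowledge, both inequalities are new. The first is proved in Section 3 and the second in Section 4. We do not determine the exact power of the logarithm. The lower bound concerns the residual, which is the quantity counted in [14], and not membership in $S_\epsilon$.

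## 2. Auxiliary Results

The first lemma is classical; see [8].

**Lemma 2.1.** *Let $f=\nabla g$ be pseudo-monotone on $C$. If $x,y\in C$ and $\langle f(y),x-y\rangle\ge0$, then $g(x)\ge g(y)$. Each $z\in S$ minimizes $g$ on $C$ and satisfies $\langle f(y),y-z\rangle\ge0$ for all $y\in C$.*

*Proof.* By (1.1), the derivative of $g$ along the segment from $y$ to $x$ is nonnegative. The remaining claims follow from this and (1.1). □

Inequality (2.1) below is the usual extragradient estimate [9, 13].

**Lemma 2.2.** *Let $f=\nabla g$, $0<\tau L<1$, $x\in X$ and $u\in C$. Set*
$$v=P_C(x-\tau f(x)),\quad \tilde u=P_C(x-\tau f(v)),\quad r=\|x-v\|,\quad\delta=\|x-u\|.$$
*If $\|f(x)-f(v)\|\le Lr$, then*
$$\|\tilde u-p\|^2\le\|x-p\|^2-(1-\tau^2L^2)r^2-2\tau\langle f(v),v-p\rangle,\quad p\in C, \tag{2.1}$$
$$\tau\langle f(v),u-v\rangle\ge(1-\tau L)r^2-2r\delta. \tag{2.2}$$
*If $f$ is $L$-Lipschitz on a convex set containing $x,u,v,\tilde u$ and $x+v-\tilde u$, then also*
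$$\tau(g(\tilde u)-g(v))\le r^2/2, \tag{2.3}$$
$$\tau(g(\tilde u)-g(u))\le-(1-\tau L)^2r^2/2+3r\delta+\delta^2/2. \tag{2.4}$$

*Proof.* Put $q_0=\tau f(x)$, $q=\tau f(v)$, $b=x-\tilde u$ and $d=\tilde u-v$. Then $\|d\|\le\|q_0-q\|\le\tau Lr$, so $(1-\tau L)r\le\|b\|\le2r$. By Lemma 1.1,
$$\begin{aligned}\|\tilde u-p\|^2&\le\|x-p\|^2-\|b\|^2+2\langle q,p-\tilde u\rangle\\&=\|x-p\|^2-r^2-\|d\|^2+2\langle x-q-v,d\rangle-2\langle q,v-p\rangle,\end{aligned}$$
and $\langle x-q-v,d\rangle\le\langle q_0-q,d\rangle\le\tau Lr\|d\|$. This gives (2.1). Inequality (2.2) follows from
$$\langle q_0,u-v\rangle\ge\langle x-v,u-v\rangle\ge r^2-r\delta,\qquad\|u-v\|\le r+\delta.$$

The gradient of $\tau g$ is $1$-Lipschitz on the given convex set. With $\zeta=v+b=x-d$, we therefore have
$$\begin{aligned}\tau g(\tilde u)&\le\tau g(v)+\langle q,d\rangle+\|d\|^2/2,\\ \tau g(v)&\le\tau g(\zeta)-\langle q,b\rangle+\|b\|^2/2,\\ \tau g(\zeta)&\le\tau g(x)-\langle q_0,d\rangle+\|d\|^2/2,\\ \tau g(x)&\le\tau g(u)+\langle q_0,x-u\rangle+\delta^2/2.\end{aligned}$$
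The first line gives (2.3), because $\langle q,d\rangle\le\langle b,d\rangle$ and $\|b+d\|=r$. Lemma 1.1 also yields
$$\|d\|^2\le\langle q_0-q,d\rangle,\qquad-\langle q,b\rangle\le-\|b\|^2+\langle b-q,x-u\rangle.$$
Adding the four lines and using these two inequalities, we get
$$\tau(g(\tilde u)-g(u))\le-\|b\|^2/2+\langle b+q_0-q,x-u\rangle+\delta^2/2,$$
which implies (2.4). □

We use the extension theorem of Wells [12] and Le Gruyer [10]; see also [1].

**Lemma 2.3.** *Let $M>0$, and let $g:C\to\mathbb R$ and $f:C\to X$ satisfy, for all $x,y\in C$,*
$$g(y)\le g(x)+\tfrac12\langle f(x)+f(y),y-x\rangle+\tfrac M4\|x-y\|^2-\tfrac1{4M}\|f(x)-f(y)\|^2.$$
*Then $g$ extends to a differentiable function on $X$ whose gradient is $M$-Lipschitz and equals $f$ on $C$.*

If $f=\nabla g$ is $L_0$-Lipschitz on the convex set $C$, the hypothesis holds with $M=3L_0$, since $3/4-1/12\ge1/2$.

The next lemma will keep our iterates on a path formed by edges of a simplex.

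**Lemma 2.4.** *Let $d_1,\dots,d_N\in X$ satisfy $\langle d_i,d_k\rangle=2^{-|i-k|}$. Set $z_0=0$, $z_k=d_1+\dots+d_k$ and $C=\operatorname{conv}\{z_0,\dots,z_N\}$. Let $\Gamma:[0,N]\to C$ be the piecewise affine path with $\Gamma(k)=z_k$.*

*Assume that $m\in\{1,\dots,N-1\}$, $a\in[m-1,m)$ and $w\in X$, that the numbers $w_i=\langle w,d_i\rangle$ are nonnegative, that $w_m\le1$, and that*
$$\sum_{i>k}w_i\le w_k/2\quad\text{for }k\in\{m-1,m,m+1\},\ k\ge1.$$
*Then $P_C(\Gamma(a)+w)=\Gamma(a')$, where $w_{m+1}\le a'-a\le w_m$.*

*Proof.* Set $\alpha=\min\{w_m,m-a\}$ and $\beta=(w_{m+1}-\alpha/2)_+$, where $t_+=\max\{t,0\}$. If $\beta>0$, then $\alpha=m-a$ and $\alpha+\beta\le2w_{m+1}\le w_m$. Hence in all cases $w_{m+1}\le\alpha+\beta\le w_m$ and
$$p:=\Gamma(a+\alpha+\beta)=\Gamma(a)+\alpha d_m+\beta d_{m+1}.$$

Put $\nu=\Gamma(a)+w-p$ and $c_i=\langle\alpha d_m+\beta d_{m+1},d_i\rangle$, so that $\langle\nu,d_i\rangle=w_i-c_i$. We have $c_m\le w_m$, with equality if $\alpha<m-a$. We also have $c_{m+1}\ge w_{m+1}$, with equality if $\beta>0$. Therefore
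$$\langle\nu,p\rangle=\langle\nu,z_m\rangle\ge\langle\nu,z_{m\pm1}\rangle.$$
Since $c_i=2^{i-m}c_m$ for $i\le m$ and $c_i=2^{m+1-i}c_{m+1}$ for $i>m$,
$$\langle\nu,z_{m-1}-z_k\rangle\ge w_{m-1}-c_m\ge0\quad(k<m-1),$$
$$\langle\nu,z_k-z_{m+1}\rangle\le(w_{m+1}-c_{m+1})/2\le0\quad(k>m+1).$$
Thus $\langle\nu,z_k-p\rangle\le0$ for all $k$, and Lemma 1.1 applies. □

The last lemma is the source of the logarithmic gain.

**Lemma 2.5.** *Let $\rho,D,M,\Lambda,H>0$ and $\theta_0\ge\rho$, and let $n$ be a natural number. Put $\eta=H/n$ and $\theta_m=\theta_0(2/\eta)^m$. Let $W\subset\mathbb R$ be a finite set of diameter at most $D$ whose points are at least $\rho$ apart. Assume that*
$$\theta_n\le\eta\le\min\{1/6,1/(2\Lambda)\},\qquad\rho\operatorname{Card}(W)>16H\eta(1+M+\Lambda D). \tag{2.5}$$
*For $t\in W$, let $\varphi_t\in C^1[0,H]$ satisfy $\varphi_t(0)\le\theta_0$ and $0\le\varphi_t'\le M$. Suppose that, for all $t<t'$ in $W$ and all $s\in[0,H]$,*
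$$\varphi_t(s)<t'-t\ \Longrightarrow\ \varphi_t'(s)\le\Lambda(t'-t)+\varphi_{t'}(s). \tag{2.6}$$
*Then $\varphi_t(H)\le\theta_n$ for some $t\in W$.*

*Proof.* We construct sets $W=W_0\supset\dots\supset W_n$ such that $\varphi_t(m\eta)\le\theta_m$ for $t\in W_m$ and
$$\rho\operatorname{Card}(W_m\setminus W_{m+1})\le16\eta^2(1+M+\Lambda D). \tag{2.7}$$
By (2.5), all these sets are nonempty, which proves the lemma.

Suppose that $W_m$ is given, $m<n$, and write $\theta=\theta_m$. Set $t_0=\max W_m$ and $V_0=\theta+\eta M$. Given $t_i$ and $V_i$, set $\ell_i=2(\theta+\eta V_i)$. Let $t_{i+1}$ be the largest point of $W_m$ not exceeding $t_i-\ell_i$, and put
$$V_{i+1}=\theta+\eta V_i+\eta\Lambda(t_i-t_{i+1}). \tag{2.8}$$
We stop when there is no such point. The blocks $W_m\cap(t_i-\ell_i,t_i]$ partition $W_m$. We claim that
$$\varphi_t((m+1)\eta)\le V_i+\eta\Lambda(t_i-t)\quad\text{for }t\in W_m,\ t\le t_i. \tag{2.9}$$

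For $i=0$ this follows from $\varphi_t'\le M$. Assume it for $i$, and let $t\le t_{i+1}$. On $[m\eta,(m+1)\eta]$ we have $\varphi_{t_i}\le V_i$. So, by (2.6), $\varphi_t'\le\Lambda(t_i-t)+V_i$ as long as $\varphi_t<t_i-t$. Since
$$\theta+\eta V_i+\eta\Lambda(t_i-t)\le\ell_i/2+(t_i-t)/2\le t_i-t,$$
the function $\varphi_t$ cannot reach $t_i-t$ before the end of this interval. Integration gives (2.9) for $i+1$.

Call $i$ large if $V_i>\theta/\eta$, and let $W_{m+1}$ be the union of the other blocks. On such a block, (2.9) gives
$$\varphi_t((m+1)\eta)\le V_i+\ell_i/2\le\theta/\eta+2\theta\le\theta_{m+1}.$$

Let $\Sigma$ be the sum of the $V_i$ over large $i$. If $i+1$ is large, then $\theta\le\eta V_{i+1}$. If in addition $i$ is not large, then $\eta V_i\le\eta V_{i+1}$. Hence (2.8) implies $\Sigma\le V_0+3\eta\Sigma+\eta\Lambda D$, and so $\Sigma\le2\eta(1+M+\Lambda D)$. A block with large $i$ has at most $2\ell_i/\rho\le8\eta V_i/\rho$ points. This proves (2.7). □

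## 3. Exact Iterates

Our first theorem shows that the exponent $2$ is needed for minimization over a simplex, even without errors.

**Theorem 3.1.** *There are absolute constants $c>0$ and $\kappa_0\ge2$ with the following property. Let $L,M_0,\epsilon>0$,*
$$\kappa=LM_0/\epsilon\ge\kappa_0,\qquad\dim X\ge\kappa^2.$$
*Then there are a simplex $C$ with $0\in C\subset B(0,M_0)$ and a differentiable function $g:X\to\mathbb R$ such that:*

*(i) $f=\nabla g$ is $L$-Lipschitz on $X$ and pseudo-monotone on $C$, $\|f(0)\|\le LM_0$, and $S\neq\emptyset$;*

*(ii) for every sequence $\{\tau_k\}\subset(0,1/L]$, the iterates*
$$x_0=0,\qquad y_k=P_C(x_k-\tau_kf(x_k)),\qquad x_{k+1}=P_C(x_k-\tau_kf(y_k))$$
*satisfy $\|x_k-y_k\|>\tau_k\epsilon$ whenever $L\sum_{i<k}\tau_i\le c\kappa^2(\ln\kappa)^{-4}$.*

*In particular, if $\{\tau_k\}\subset[\tilde\tau,\tau_*]\subset(0,1/L]$, then*
$$\mathcal N(\tilde\tau\epsilon)\ge c(\tau_*L)^{-1}\kappa^2(\ln\kappa)^{-4}.$$
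*The same conclusions hold for the projected gradient method $x_{k+1}=y_k$.*

*Proof.* We build a path of length $N$ in a simplex of diameter $O(\sqrt N)$. We then construct a function whose gradient has Lipschitz constant $O(\ln^4N)$ and moves the iterates along this path at a speed of order one.

In this proof $N$ is a sufficiently large integer, and $a\lesssim b$ means that $a$ is at most an absolute constant times $b$.

*Step 1. The construction.* Equip $\mathbb R^N$ with the inner product for which the standard basis satisfies $\langle d_i,d_k\rangle=2^{-|i-k|}$. The symbol $3/(5-4\cos\phi)$ of this Toeplitz matrix lies in $[1/3,3]$, so
$$\tfrac13\sum\xi_i^2\le\|\xi\|^2\le3\sum\xi_i^2. \tag{3.1}$$
The simplex of Lemma 2.4 is
$$C=\{\xi:\ 1\ge\xi_1\ge\dots\ge\xi_N\ge0\}\subset B(0,\sqrt{3N}).$$

Put $r_j=2^j/N$, and let $J$ be the least integer with $r_J\ge8N$. Thus $J$ is of order $\ln N$. Set
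$$A=e^{10},\qquad A_1=4e^{14},\qquad Q=AA_1J^2.$$
Let $\sigma$ be the convex $C^2$ function which vanishes on $(-\infty,0]$ and satisfies $\sigma'(u)=3u^2-2u^3$ on $[0,1]$ and $\sigma'=1$ on $[1,\infty)$. Note that $\sigma(1)=1/2$.

For $\xi\in\mathbb R^N$, let $F$ be the step function equal to $0$ on $(-\infty,0]$, to $1-\xi_i$ on $(i-1,i]$, and to $1$ on $(N,\infty)$. Define
$$h(s)=\int_s^\infty2e^{-2(u-s)}F(u)\,du,\qquad Y(s)=J(Ah(s)-2),$$
$$\Phi_j(t,\xi)=r_j^{-4}\int_{\mathbb R}(t+r_j-s)_+^3\,\sigma(j+Y(s))\,ds,\qquad\Phi=\sum_{j=0}^J\Phi_j. \tag{3.2}$$
All the integrands vanish where $Ah(s)\le1$, so their supports are bounded, locally uniformly in $(t,\xi)$. Hence $\Phi$ is of class $C^2$. It is convex in $\xi$, since $Y(s)$ is affine in $\xi$.

As a function of $t$, $\Phi$ vanishes near $-\infty$, tends to $\infty$, and has a positive derivative wherever it is positive. Therefore the equation
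$$\Phi(G(\xi),\xi)=Q \tag{3.3}$$
defines a $C^2$ function $G$. Put $g=-G$. Then $f=\nabla g=\nabla_\xi\Phi/\partial_t\Phi$, evaluated at $t=G(\xi)$.

Suppose that $\langle f(\xi),\xi'-\xi\rangle\ge0$. Convexity gives $\Phi(G(\xi),\xi')\ge Q$, so $G(\xi')\le G(\xi)$. Consequently,
$$\Phi(G(\xi'),\xi)\le Q=\Phi(G(\xi'),\xi'),$$
and convexity now gives $\langle f(\xi'),\xi'-\xi\rangle\ge0$. Thus $f$ is pseudo-monotone.

*Step 2. Basic estimates on $C$.* Let $\xi\in C$, $t=G(\xi)$ and $P=\partial_t\Phi(t,\xi)$. The functions $F$, $h$ and $Y$ are nondecreasing, $0\le h\le1$, and $j+Y\le AJ$ for $j\le J$. Set
$$\omega(s)=\sum_{j=0}^Jr_j^{-4}(t+r_j-s)_+^3\,\sigma'(j+Y(s)),\qquad I=\int_{-\infty}^t\omega(s)\,ds.$$
Since $\sigma(u)\le u\sigma'(u)$, equation (3.3) gives $\int_{\mathbb R}\omega\ge A_1J$. On the other hand, $\int_t^\infty\omega\le(J+1)/4\le J/2$. Therefore
$$I>0,\qquad\int_t^\infty\omega(s)\,ds\le I/A_1. \tag{3.4}$$

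If $Y(s)\ge1$, then $\Phi_0(s+1,\xi)\ge N^4/8>Q$. Hence
$$Y(s)\ge1\ \Longrightarrow\ t\le s+1. \tag{3.5}$$
For $s\le-5$ we have $Ah(s)\le Ae^{2s}\le1$, and so $\omega(s)=0$. For $s\ge N$ we have $h(s)=1$. Thus (3.4) and (3.5) imply
$$-5<t\le N+1. \tag{3.6}$$

*Step 3. The Hessian on $C$.* Let $s_j=\max\{s:\ j+Y(s)\le0\}\in[-5,N]$. Call $j$ active if $t+r_j>s_j$. If $j$ is not active, then all derivatives of $\Phi_j$ of order at most two vanish at $(t,\xi)$. For active $j$, put
$$q_j=(t+2r_j-s_j)/r_j\ge1,\qquad j^+=\min\{j+1,J\}.$$
We claim that
$$q_j^4\lesssim Q,\qquad r_j^{-1}q_j^3\lesssim\partial_t\Phi_{j^+},\qquad\partial_t^2\Phi_j\lesssim r_j^{-1}\partial_t\Phi_{j^+}. \tag{3.7}$$

Let $j<J$. Since $Y$ is nondecreasing, $\sigma(j+1+Y(s))\ge1/2$ for all $s\ge s_j$. Integrating over these $s$ in $\Phi_{j+1}\le Q$ and in $\partial_t\Phi_{j+1}$ gives the first two inequalities. The third follows from the monotonicity of $\sigma$ and
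$$(t+r_j-s)_+\le r_j^{-1}(t+2r_j-s)_+^2.$$

Let $j=J$. By (3.6), $q_J\le3$ and $t+r_J-N\ge r_J/2$. The function $\sigma(J+Y)$ is at most $AJ$ everywhere and at least $J$ on $[N,\infty)$. Hence $\partial_t\Phi_J\ge J/(8r_J)$ and $\partial_t^2\Phi_J\lesssim J/r_J^2$. This proves (3.7).

Fix a unit vector in $\mathbb R^N$, and let primes in this step denote derivatives with respect to $\xi$ in that direction. By (3.1) and Young's convolution inequality, the corresponding derivative of $Y$ has $L^2(\mathbb R)$ norm at most $\sqrt3AJ$. Put $R_j=r_jP$. For active $j$, (3.7) gives $1\le q_j^3\lesssim R_j$. By the Cauchy–Schwarz inequality, the boundedness of the first two derivatives of $\sigma$, and (3.7),
$$\begin{aligned}
|\Phi_j'|&\lesssim Jr_j^{-1/2}q_j^{7/2}\lesssim JP^{1/2}\min\{R_j^{2/3},\,Q^{7/8}R_j^{-1/2}\},\\
|\partial_t\Phi_j'|&\lesssim Jr_j^{-3/2}q_j^{5/2}\lesssim JP^{3/2}R_j^{-2/3},\\
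|\Phi_j''|&\lesssim J^2r_j^{-1}q_j^3\lesssim J^2\,\partial_t\Phi_{j^+},\\
0\le\partial_t^2\Phi_j&\lesssim P\,\partial_t\Phi_{j^+}.
\end{aligned}$$
The numbers $R_j$ form a geometric progression with ratio $2$. Both expressions under the minimum equal $Q^{1/2}$ when $R_j=Q^{3/4}$. Summing over active $j$, we obtain
$$|\Phi'|\lesssim J(PQ)^{1/2},\qquad|\partial_t\Phi'|\lesssim JP^{3/2},\qquad|\Phi''|\lesssim J^2P,\qquad\partial_t^2\Phi\lesssim P^2.$$
Differentiation of (3.3) gives $G'=-\Phi'/P$ and
$$|G''|=P^{-1}\left|\Phi''+2G'\partial_t\Phi'+(G')^2\partial_t^2\Phi\right|\lesssim J^2Q\lesssim J^4.$$

Thus $f$ has Lipschitz constant $O(J^4)$ on $C$. Using Lemma 2.3, we redefine $g$ outside $C$, without changing $g$ or $f$ on $C$, so that $f$ is $L_N$-Lipschitz on $\mathbb R^N$. Here
$$L_N=K_0J^4,$$
where $K_0\ge A$ is an absolute constant. The mapping $f$ remains pseudo-monotone on $C$.

*Step 4. The gradient on the path.* Let $\xi\in[z_{m-1},z_m]$. Then $F=0$ on $(-\infty,m-1]$ and $F=1$ on $(m,\infty)$. Hence, for some $s_*\in[m-1,m]$,
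$$Ah(s)=e^{2(s-s_*+5)},\qquad s\le m-1.$$
In particular $Y(s_*-4)\ge1$. In view of (3.5),
$$t\le m-3,\qquad\omega(s)=0\ \text{ for }s\le m-6. \tag{3.8}$$

Put $b_i(s)=-\partial h(s)/\partial\xi_i$. Then $b_i\ge0$, $\sum_ib_i\le1$, and
$$b_i(s)=(e^2-1)e^{-2(i-s)}\quad\text{for }s\le i-1.$$
By (3.2) and (3.3),
$$\gamma_i:=-\langle f(\xi),d_i\rangle=\frac{AJ}{P}\int_{\mathbb R}\omega b_i\,ds\ge0. \tag{3.9}$$

Translating the variable of integration in (3.2) by $t$ and differentiating, we find
$$P=\int_{\mathbb R}\omega\,\frac{dY}{ds}\,ds,\qquad\frac{dY}{ds}=2AJ(h-F)\in[0,2AJ].$$
If $s\le t$ and $\omega(s)>0$, then $F(s)=0$ and $Ah(s)>1$. Together with (3.4), this gives
$$2JI\le P\le4AJI. \tag{3.10}$$

Let $n_i=\int_{-\infty}^t\omega b_i\,ds$, and let $k\in[m-2,m+1]\cap\{1,\dots,N\}$. By (3.8), $n_k\ge e^{-14}I=4I/A_1$ and $n_i=e^{-2(i-k)}n_k$ for $i\ge k$. Hence, by (3.4),
$$\sum_{i>k}\int_{\mathbb R}\omega b_i\,ds\le\frac{n_k}{e^2-1}+\frac I{A_1}\le\frac{n_k}2.$$
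Combining this with (3.9) and (3.10), we obtain, for all such $k$,
$$\sum_{i=1}^N\gamma_i\le A,\qquad\gamma_k\ge1/A_1,\qquad\sum_{i>k}\gamma_i\le\gamma_k/2. \tag{3.11}$$
In particular, $\|f(0)\|\le\sqrt3A$.

*Step 5. The iterates.* Let $0<\tau_k\le1/L_N$, so that $A\tau_k\le1$. Assume that $x_k=\Gamma(a_k)$, where $a_k\in[m-1,m)$ and $m\le N-1$. By (3.11), Lemma 2.4 applies to $w=-\tau_kf(x_k)$. It gives
$$y_k=\Gamma(a_k'),\qquad\tau_k/A_1\le a_k'-a_k\le A\tau_k.$$
The point $y_k$ lies on $[z_{m-1},z_m]$ or on $[z_m,z_{m+1}]$. In both cases, (3.11) at $y_k$ shows that Lemma 2.4 also applies to $w=-\tau_kf(y_k)$. Thus, for either of the two methods,
$$x_{k+1}=\Gamma(a_{k+1}),\qquad0\le a_{k+1}-a_k\le A\tau_k.$$
We have $a_0=0$, and $\|\alpha d_m+\beta d_{m+1}\|\ge(\alpha+\beta)/2$ for $\alpha,\beta\ge0$. By induction,
$$\|x_k-y_k\|\ge\frac{\tau_k}{2A_1}\quad\text{whenever}\quad\sum_{i<k}\tau_i\le\frac N{2A}. \tag{3.12}$$

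*Step 6. Scaling.* Let $N$ be the largest integer for which $2A_1L_N\sqrt{3N}<\kappa$. If $\kappa_0$ is large, then $N$ is large, $N\le\kappa^2$, and $NL_N$ is of order $\kappa^2(\ln\kappa)^{-4}$.

Put $\lambda=M_0/\sqrt{3N}$. Replace $C$ by $\lambda C$ and $g$ by $x\mapsto(L/L_N)\lambda^2g(x/\lambda)$. A step $\tau_k$ for the new problem corresponds to the step $\tau_kL/L_N$ for the old one. Hence (3.12) becomes
$$\|x_k-y_k\|\ge\frac{\tau_kLM_0}{2A_1L_N\sqrt{3N}}>\tau_k\epsilon\quad\text{whenever}\quad L\sum_{i<k}\tau_i\le\frac{NL_N}{2A}.$$
The new gradient is $L$-Lipschitz and satisfies $\|f(0)\|\le LM_0$. A minimizer of $g$ on the compact set $C$ belongs to $S$. Finally, identify $\mathbb R^N$ isometrically with a subspace of $X$, and compose $g$ with the orthogonal projection onto it. This completes the proof of Theorem 3.1. □

## 4. Inexact Iterates With Summable Errors

We now show that a logarithmic loss in Theorem 3.1 is unavoidable. The result sharpens Theorems 3.1 and 4.1 of [14] for gradient mappings which are pseudo-monotone on $C$.

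**Theorem 4.1.** *Let $M_0,M_1,L>0$, $\Delta\ge0$, $0<\tilde\tau\le\tau_*\le1$ and $\tau_*L<1$. There is a constant $K$, depending only on these numbers, with the following property.*

*Assume that $f=\nabla g$ is pseudo-monotone on $C$ and $L$-Lipschitz on $U=B(0,3M_0+M_1+4\Delta+1)$, and that*
$$S\cap B(0,M_0)\ne\emptyset,\qquad f(B(0,3M_0+4\Delta+1))\subset B(0,M_1).$$
*Let $\{x_k\}$ and $\{y_k\}$ satisfy (1.2), where*
$$\|x_0\|\le M_0,\qquad\{\tau_k\}\subset[\tilde\tau,\tau_*],\qquad\sum_{k=0}^\infty\Delta_k\le\Delta.$$
*Then, for every $\epsilon\in(0,1/2)$,*
$$\mathcal N(\epsilon)\le K\epsilon^{-2}(\ln(1/\epsilon))^{-1/5}.$$
*The same bound holds for the number of indices $k$ with $S_\epsilon\cap B(x_k,\epsilon)=\emptyset$.*

*Proof.* In this proof, the positive constants $c_i$, $K_i$ and those implied by $\lesssim$ depend only on $M_0,M_1,L,\Delta,\tilde\tau,\tau_*$.

*Step 1. Two monotone sequences.* Fix $z\in S\cap B(0,M_0)$ and set
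$$v_k=P_C(x_k-\tau_kf(x_k)),\qquad u_{k+1}=P_C(x_k-\tau_kf(v_k)),\qquad r_k=\|x_k-v_k\|.$$
If $\|x_k-z\|\le2M_0+2\Delta$, then $x_k,v_k,y_k\in U$. In that case (1.2), (2.1) and Lemma 2.1 give
$$\|x_{k+1}-u_{k+1}\|\le2\Delta_k,\qquad\|u_{k+1}-z\|\le\|x_k-z\|.$$
By induction, $\|x_k-z\|\le2M_0+2\sum_{i<k}\Delta_i$, and these estimates hold for all $k$.

For $k\ge1$ put $\delta_k=\|x_k-u_k\|$, so that $\sum\delta_k\le2\Delta$. Since $\|v_k-u_{k+1}\|\le r_k\le\delta_k+M_1$, all the points required in Lemma 2.2 lie in $U$. Also, $g$ is Lipschitz on $U$ with a constant depending only on the data. Lemma 2.2 and Young's inequality give, for $k\ge1$ and $p\in C\cap U$,
$$\|u_{k+1}-p\|^2\le\|u_k-p\|^2+K_1\delta_k-c_1r_k^2-2\tau_k\langle f(v_k),v_k-p\rangle, \tag{4.1}$$
$$g(u_{k+1})\le g(u_k)-c_1r_k^2+K_1\delta_k^2,\qquad g(u_{k+1})\le g(v_k)+K_1r_k^2. \tag{4.2}$$
For $k\ge1$ define
$$t_k=g(z)-g(u_k)+K_1\sum_{1\le i<k}\delta_i^2,\qquad T_k=-\|u_k-z\|^2+(K_1+1)\sum_{1\le i<k}\delta_i.$$
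Then $|t_k|+|T_k|\lesssim1$, and
$$t_{k+1}-t_k\ge c_1r_k^2,\qquad T_{k+1}-T_k\ge c_1r_k^2+\delta_k+2\tau_k\langle f(v_k),v_k-z\rangle. \tag{4.3}$$
The last term is nonnegative by Lemma 2.1.

Let $E=\{k\ge1:\ r_k>\epsilon\}$. By (4.3), $\operatorname{Card}(E)\lesssim\epsilon^{-2}$. Put
$$\alpha=(\ln(1/\epsilon))^{-1/5}.$$
We show that the assumption
$$\operatorname{Card}(E)\ge\alpha\epsilon^{-2} \tag{4.4}$$
leads to a contradiction when $\epsilon$ is smaller than a constant depending only on the data. The idea is to move many iterates towards $z$ simultaneously and to estimate how fast $g$ decreases.

*Step 2. Selection of indices.* Choose $K_2\ge2\sup_k(T_k-T_1)$. Call $j\in E$ regular if
$$T_l-T_j\le K_2\alpha^{-1}\epsilon^2\operatorname{Card}(E\cap[j,l))\quad\text{for all }l>j. \tag{4.5}$$
We use the covering argument behind the one-sided Hardy–Littlewood maximal inequality. Take the first irregular $j\in E$ and an $l$ violating (4.5), and then repeat from $l$ onwards. This covers all irregular indices by disjoint intervals $[j,l)$ violating (4.5). Hence there are at most $\alpha\epsilon^{-2}/2$ irregular indices, and at least as many regular ones.

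For regular $j$, (4.3) and (4.5) imply
$$T_{j+1}-T_j\le K_2\alpha^{-1}\epsilon^2,\qquad T_l-T_j\le K_2(c_1\alpha)^{-1}(t_l-t_j)\quad(l>j). \tag{4.6}$$

Let $c_2=\min\{1,c_1/(2K_1K_2)\}$. By the pigeonhole principle, there is a set $E_1$ of regular indices, with $\operatorname{Card}(E_1)\gtrsim\alpha^2\epsilon^{-2}$, on which the values $t_j+T_j$ lie in an interval of length $c_2\alpha$. For $j<l$ in $E_1$,
$$K_1\sum_{j\le i<l}\delta_i^2\le K_1(T_l-T_j)^2\le K_1c_2\alpha(T_l-T_j)\le(t_l-t_j)/2.$$
Therefore, with $\rho=c_1\epsilon^2/2$,
$$\rho\le(t_l-t_j)/2\le g(u_j)-g(u_l)\le\alpha. \tag{4.7}$$
Let $E_0$ consist of the first $\lfloor\operatorname{Card}(E_1)/2\rfloor$ elements of $E_1$. Since $z$ minimizes $g$ on $C$, (4.7) gives
$$g(u_j)-g(z)\ge\rho\operatorname{Card}(E_0)\ge c_3\alpha^2,\qquad j\in E_0. \tag{4.8}$$

*Step 3. Segments leading to $z$.* For $j\in E_0$ put $p_j(a)=(1-a)u_j+az$, $a\in[0,1]$. By (4.3) and (4.6),
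$$\delta_j+2\tau_j\langle f(v_j),v_j-z\rangle\le K_2\epsilon^2/\alpha,\qquad\epsilon<r_j\lesssim\epsilon\alpha^{-1/2}.$$
For small $\epsilon$, (2.2) now yields $\tau_j\langle f(v_j),u_j-v_j\rangle\ge(1-\tau_*L)\epsilon^2/2$. Hence, if $a_0=c_4\alpha$ with $c_4$ small enough,
$$\langle f(v_j),p_j(a_0)-v_j\rangle\ge0.$$
By Lemma 2.1, for small $\epsilon$,
$$g(u_j)-g(p_j(a_0))\le g(u_j)-g(v_j)\le\epsilon^{1/2}. \tag{4.9}$$
At the other end of the segment, the Lipschitz continuity of $g$ gives $a_1=1-c_5\alpha^2$ such that
$$g(p_j(a_1))<g(z)+c_3\alpha^2/2,\qquad j\in E_0. \tag{4.10}$$

*Step 4. Distances between the selected iterates.* We claim that, for $j<l$ in $E_0$,
$$\|u_l-u_j\|^2\lesssim\alpha^{-2}(T_l-T_j)\lesssim\alpha^{-3}(g(u_j)-g(u_l)). \tag{4.11}$$
The second inequality follows from (4.6) and (4.7). To prove the first, note that (4.2) and (4.3) give
$$g(v_k)\ge g(u_l)-K_3(T_l-T_j),\qquad j\le k<l.$$
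If $K_3(T_l-T_j)>c_3\alpha^2/2$, the claim follows from the boundedness of the iterates.

Otherwise, put $p=p_j(a_1)$. By (4.8) and (4.10), $g(p)<g(v_k)$ for $j\le k<l$. Lemma 2.1 then gives $\langle f(v_k),v_k-p\rangle>0$. Summing (4.1), we obtain
$$(1-a_1)\|u_l-u_j\|^2+a_1(\|u_l-z\|^2-\|u_j-z\|^2)=\|u_l-p\|^2-\|u_j-p\|^2\le K_1(T_l-T_j).$$
Since $\|u_j-z\|^2-\|u_l-z\|^2\le T_l-T_j$, this proves (4.11).

*Step 5. A differential inequality.* Let $a(s)$ solve $a'=a(1-a)$, $a(0)=a_0$, and define $H$ by $a(H)=a_1$. For small $\epsilon$ we have $1\le H\lesssim\ln(1/\alpha)$. Set
$$\varphi_j(s)=g(u_j)-g(p_j(a(s))),\qquad s\in[0,H],\ j\in E_0.$$
By Lemma 2.1, $g$ is nonincreasing along the segment from $u_j$ to $z$. Hence $\varphi_j\ge0$ and $0\le\varphi_j'\le K_4$. By (4.8)–(4.10),
$$\varphi_j(0)\le\epsilon^{1/2},\qquad\varphi_j(H)\ge c_3\alpha^2/2. \tag{4.12}$$

Let $j<l$ belong to $E_0$, and suppose that $\varphi_j(s)<g(u_j)-g(u_l)$. Write $a=a(s)$ and $p=p_j(a)$. Then $g(u_l)<g(p)$, so $\langle f(p),u_l-p\rangle<0$ by Lemma 2.1. Since $u_l-p=(u_l-u_j)-a(z-u_j)$,
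$$\begin{aligned}
\varphi_j'(s)&=-a(1-a)\langle f(p),z-u_j\rangle\\
&\le-(1-a)\langle f(p),u_l-u_j\rangle=-\langle f(p),p_l(a)-p\rangle\\
&\le g(p)-g(p_l(a))+L\|u_l-u_j\|^2/2\\
&\le K_5\alpha^{-3}(g(u_j)-g(u_l))+\varphi_l(s).
\end{aligned}$$
The last line uses (4.11) and $g(p)\le g(u_j)$.

This is condition (2.6) for the set $W=\{-g(u_j):\ j\in E_0\}$. In view of (4.7) and (4.12), we apply Lemma 2.5 with
$$D=\alpha,\qquad M=K_4,\qquad\Lambda=K_5\alpha^{-3},\qquad\theta_0=\epsilon^{1/2},\qquad n=\lceil\alpha^{-9/2}\rceil.$$
As $\epsilon\to0$, we have $\eta=H/n\ge1/n$, $\eta\Lambda\to0$, and
$$H\eta(1+M+\Lambda D)\lesssim\alpha^{5/2}\ln^2(1/\alpha)=o(\alpha^2),$$
whereas $\rho\operatorname{Card}(W)\ge c_3\alpha^2$ by (4.8). Moreover,
$$n\ln(2/\eta)\lesssim\alpha^{-9/2}\ln(1/\alpha)=o(\ln(1/\epsilon)).$$
Thus, for small $\epsilon$, we have $\theta_0\ge\rho$ and $\theta_n\le\epsilon^{1/4}$, and (2.5) holds. Lemma 2.5 gives $j\in E_0$ with $\varphi_j(H)\le\epsilon^{1/4}$. For small $\epsilon$ this contradicts (4.12), so (4.4) is false.

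*Step 6. Conclusion.* For the remaining values of $\epsilon$ we use $\operatorname{Card}(E)\lesssim\epsilon^{-2}$. Therefore
$$\operatorname{Card}\{k\ge0:\ r_k>\epsilon\}\lesssim\epsilon^{-2}(\ln(1/\epsilon))^{-1/5},\qquad0<\epsilon<1/2. \tag{4.13}$$
If $\|x_k-y_k\|>\epsilon$, then $r_k>\epsilon/2$ or $\Delta_k>\epsilon/2$. The latter occurs at most $2\Delta/\epsilon$ times, so (4.13) gives the bound on $\mathcal N(\epsilon)$.

Finally, by Lemma 1.1, for all $\xi\in C$,
$$\tau_k\langle f(v_k),\xi-v_k\rangle\ge\langle x_k-v_k,\xi-v_k\rangle-\tau_kLr_k\|\xi-v_k\|\ge-2r_k\|\xi-v_k\|.$$
Hence $v_k\in S_\epsilon\cap B(x_k,\epsilon)$ whenever $r_k\le\tilde\tau\epsilon/2$. Another application of (4.13) completes the proof of Theorem 4.1. □

The problems of Theorem 3.1 satisfy the assumptions of Theorem 4.1 with $M_1=L(4M_0+4\Delta+1)$, which does not depend on $\epsilon$. Thus the two theorems give (1.3) for one and the same class of problems.
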